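# Limits of Implicit Regularization in Deep Tucker Factorization: Rank-One Collapse on Orthogonal Tensors with a Long Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient flow over a full-width deep Tucker factorization can underfit a fully observed tensor. The target is any nonzero orthogonally decomposable tensor of size $p\times d\times\cdots\times d$. The long mode has an ordinary factor matrix, the other modes have any common depth $L\ge2$, and all parameters start as independent centered Gaussians with standard deviation $\epsilon\le s_0/\sqrt p$, for a small constant $s_0$. At order three we also require $\epsilon\gg p^{-3/4}$. At higher orders $\epsilon$ may be arbitrarily small. As $p\to\infty$ with the order, $d$, $L$ and the target's weights fixed, the flow converges, with probability tending to one, to a local minimum that contains exactly one component of the target. The core becomes structured sparse and the multilinear rank is one, but the other components are never learned.

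## 1 INTRODUCTION

Overparameterized models can fit their data in many ways, and a central problem is to understand which fit gradient descent selects. For matrix and tensor factorizations with small initialization, the usual answer is that the rank grows gradually until the data are fitted (Arora et al., 2019; Razin et al., 2021). This paper shows that in deep Tucker factorization the growth can stop permanently after its first step.

Two papers frame the question. Hariz et al. (2024) studied a Tucker model in which every factor column is the output of its own deep linear network. Under a balancedness assumption, they showed that small core slices move slowly, and that a core with few large slices gives approximately low multilinear rank. Their theorems do not say whether the data get fitted, and their synthetic generalization study discards runs that do not converge. For canonical polyadic (CP) factorization, Yarotsky et al. (2026) recently described the whole trajectory on cubical orthogonally decomposable targets. With enough terms and vanishing Gaussian initialization, the limiting trajectory almost surely learns every component. Ge et al. (2021) had proved recovery for a modified flow.

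One might hope to complete the Tucker analysis in the same way, by proving that the flow fits the data while activating only the slices it needs. Landscape results encourage this. Frandsen and Ge (2022) proved that a balancing regularizer removes all spurious local minima of third-order Tucker decomposition with a realizable target. Without the regularizer they gave a spurious minimum whose factors are orthogonal to the target. Furman et al. (2026) proved that minimum-norm local minima of tree tensor networks are global for realizable targets. Neither result determines whether a small random initialization reaches a spurious minimum.

Our contributions are as follows.

- For orthogonally decomposable targets with one long mode of depth one, we prove that gradient flow from small i.i.d. Gaussian initialization converges to a rank-one local minimum with probability tending to one (Theorem 4.6). At order three, the initialization scale must also exceed an explicit vanishing threshold.
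- In the same regime, the relative squared error can be $1-1/d$. Every nonzero component, including the weakest, has a probability bounded below of being the only one learned.
- For cubical tensors with equal depths, we construct open sets of arbitrarily small initializations that also collapse to rank one (Proposition 4.8). These sets contain points satisfying the balancedness assumptions of Hariz et al. exactly. At order three this construction needs a strictly largest component.

To our knowledge, this is the first proof that unregularized gradient flow over a full-width Tucker model reaches a spurious local minimum with high probability from small i.i.d. initialization. The first stage of our analysis uses the homogeneous correlation flow of Kumar and Haupt (2024, 2025), and is related to the rank-one escape analysis of Razin et al. (2021). The main work is to control the trajectory for all later times, uniformly in $p$ and $\epsilon$.

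## 2 PRELIMINARIES

Tensors are calligraphic. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\sigma_{\min}(X)=\min_{\|y\|=1}\|Xy\|$, and $\odot$ for the Kronecker product. Modes are numbered $0,\dots,K$, so the order is $K+1$. An *orthogonally decomposable* tensor has the form

$$\mathcal T=\sum_{i=1}^d a_i\,q_i^0\otimes q_i^1\otimes\cdots\otimes q_i^K\in\mathbb R^{p\times d\times\cdots\times d},\tag{1}$$

where $q_1^n,\dots,q_d^n$ are orthonormal for each $n$. We assume $K,d\ge2$, and that the weights $a_i\ge0$ are not all zero.

We use two classical results.

**Theorem 2.1** (Łojasiewicz, 1965; Absil and Kurdyka, 2006). *Let $f$ be real analytic, $C$ compact and $v\in\mathbb R$. There are $\alpha\in(0,1)$ and $c,E_0>0$ such that $\|\nabla f\|\ge c|f-v|^\alpha$ at all points of $C$ with $|f-v|\le E_0$. Precompact gradient trajectories of $f$ converge. A descent trajectory that starts close enough to a local minimum stays close to it and converges to a point with the same value.*

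**Theorem 2.2** (Lee et al., 2019). *For a $C^1$ diffeomorphism of a manifold, the points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set.*

## 3 DEEP TUCKER FACTORIZATION WITH A LONG MODE

**Model and training.** We use the model of Hariz et al. (2024), which allows a separate depth for each mode:

$$\mathcal W=\mathcal G\times_0U\times_1V^{(1)}\cdots\times_KV^{(K)},\qquad V^{(n)}e_r=A_1^{n,r}\cdots A_{L-1}^{n,r}\,\omega_r^n .$$

The core has the same size as $\mathcal T$. Mode $0$ has depth one, with $U\in\mathbb R^{p\times p}$. The other modes have depth $L\ge2$, with $A_l^{n,r}\in\mathbb R^{d\times d}$ and $\omega_r^n\in\mathbb R^d$. The model can represent every tensor of this size.

Let $\phi$ collect all the $A_l^{n,r}$ and $\omega^n_r$, and let $\theta=(U,\mathcal G,\phi)$. We study

$$\dot\theta=-\nabla\Phi(\theta),\qquad \Phi=\tfrac12\|\mathcal W-\mathcal T\|^2 .$$

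This is tensor completion with square loss and no missing entry. *Gaussian initialization* means that all coordinates of $\theta(0)$ are independent $\mathcal N(0,\epsilon^2)$. We set $s=\epsilon\sqrt p$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K,d,L$ and the weights, unless stated otherwise.

Multiplying $U$ and the outer layers $A_1^{n,r}$ on the left by orthogonal matrices, one per mode, is an isometry that preserves the initial law. We may therefore assume $q_i^n=e_i$.

**Matrix form.** Let $T,W,G$ be the mode-$0$ unfoldings. Their $D=d^K$ columns are indexed by $S\in\{1,\dots,d\}^K$. Put

$$w=UG,\qquad V=V^{(1)}\odot\cdots\odot V^{(K)},\qquad Y=(T-W)V .$$

Then

$$W=wV^\top,\qquad \dot U=YG^\top,\qquad \dot G=U^\top Y.\tag{2}$$

Write $*=(1,\dots,1)$. A bar deletes the first row of a matrix, and a prime deletes the column or entry $*$. Thus $\bar w'=\bar UG'$. Let $U_i$ be row $i$ of $U$, viewed as a vector, and set

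$$x=U_1,\qquad g=Ge_*,\qquad \rho=\|\omega^1_1\|.$$

Let $\Gamma$ be the Gram matrix of $U_1,\dots,U_d$ and the columns of $G$. The *minor parameters* $m$ consist of rows $2,\dots,d$ of each $A_1^{n,1}$, together with all $A_l^{n,r}$ and $\omega_r^n$ with $r\ge2$.

A *relabeling* permutes the components of $\mathcal T$, permutes factor columns together with their core slices, and changes the signs of vectors $\omega_r^n$ together with their slices. Relabelings commute with the flow.

## 4 THEORETICAL ANALYSIS

The proofs are in Appendix A.

### 4.1 Escape from the Origin

We start from known conservation laws (Arora et al., 2018; Hariz et al., 2024, Lemma 4.1). Set $A_L^{n,r}=\omega_r^n$, and let $\mathcal G_{n,r}$ be slice $r$ of the core in mode $n$.

**Lemma 4.1.** *The following quantities are constant along the flow:*

$$(A_l^{n,r})^\top A_l^{n,r}-A_{l+1}^{n,r}(A_{l+1}^{n,r})^\top,\qquad \|\omega_r^n\|^2-\|\mathcal G_{n,r}\|^2,\qquad U^\top U-GG^\top .$$

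We call the matrices of the first kind, and the numbers $\sum_r\|\omega_r^n\|^2-\sum_r\|\omega_r^1\|^2$, the *imbalances of $\phi$*. All of them are conserved.

Near the origin, the first $d$ rows of $w$ act as a core $H\in\mathbb R^{d\times D}$ of fixed size. The dynamics approach gradient ascent on

$$F(H,\phi)=\sum_{i=1}^da_i\sum_SH_{iS}\prod_{n=1}^KV^{(n)}_{iS_n}.$$

**Lemma 4.2.** *For almost every initial point, the maximal solution $z=(H,\phi)$ of $\dot z=\nabla F(z)$ satisfies $\|z\|\to\infty$, and $z/\|z\|$ converges. After relabeling, $a_1>0$ and the limit satisfies $m=0$, $V_{11}^{(n)}>0$ for all $n$, and $H=\rho\,e_1e_*^\top$ with $\rho>0$.*

So one component of the target, and one column in each deep mode, pull ahead of all others. The next definition records this for the actual flow.

**Definition 4.3.** A point $\theta$ with $\rho>0$ is *$\eta$-aligned* if $a_1>0$ and the following hold with $\beta=\eta\rho$.

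1. $s\le\eta$ and $\rho\le\eta s$. If $K=2$, also $\rho\le s^3$.
2. $\|m\|\le\beta$, the imbalances of $\phi$ have norm at most $\beta^2$, and $V^{(n)}_{11}>0$ for all $n$.
3. $w_{1*}=\langle x,g\rangle\in[s\rho,2s\rho]$. Apart from this entry and its transpose, all entries of $\Gamma-s^2I$ are at most $\beta s$ in absolute value.
4. $\|U\|_2\le3s$ and $\sigma_{\min}(\bar w')\ge s^2/2$.

**Lemma 4.4.** *Fix $\eta\in(0,1)$. Let $p\to\infty$ with $0<s\le\eta$, and with $\epsilon p^{3/4}\to\infty$ if $K=2$. With probability tending to one, the flow from Gaussian initialization reaches a point that is $\eta$-aligned after relabeling. For each $i$ with $a_i>0$, the probability that this happens with $i$ relabeled as $1$ has positive lower limit.*

### 4.2 Collapse to a Single Component

From an aligned point the outcome is deterministic.

**Proposition 4.5.** *There is $\eta>0$, depending only on $K,d,L$ and the weights, such that the flow from any $\eta$-aligned point converges to a local minimum of $\Phi$. At the limit, $\mathcal W=a_1e_1\otimes\cdots\otimes e_1$, $\|g\|\asymp1$ and $\|G'\|\lesssim s$.*

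This gives our main result.

**Theorem 4.6.** *Fix $K,d,L\ge2$ and the weights in (1), and use the model of Section 3 with Gaussian initialization. There is $s_0>0$ with the following property. Let $p\to\infty$, and let $\epsilon=\epsilon(p)$ satisfy*

$$0<\epsilon\le s_0\,p^{-1/2},\qquad\text{and, if }K=2,\quad \epsilon\,p^{3/4}\to\infty .$$

*With probability tending to one, gradient flow converges to a local minimum of $\Phi$ at which*

*i. $\mathcal W=a_i\,q_i^0\otimes\cdots\otimes q_i^K$ for a single index $i$ with $a_i>0$;*

*ii. in each deep mode, one core slice has norm $\asymp1$ and all the others have norm $O(\epsilon\sqrt p)$.*

*Every index $i$ with $a_i>0$ is selected with a probability whose lower limit is positive.*

The minimum is spurious whenever two weights are positive. For $K\ge3$ there is no lower bound on $\epsilon$. At a fixed large $p$, the failure probability therefore stays close to one as $\epsilon\to0$.

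The mechanism can be seen in the inequality

$$\|\mathcal W\|^2\ge\sigma_{\min}(w)^2\prod_n\|V^{(n)}\|^2 .$$

A long random mode gives $\sigma_{\min}(w)\asymp s^2$. Once one component is learned, the loss penalizes the unused rows of each $V^{(n)}$ quadratically, as weight decay would. The reward for a second component has degree $K$ in those rows.

Training could remove the penalty by changing $U$ and $G$, but their squared norms would have to change by about $s^2$. The unused rows that drive this change have squared norm about $\epsilon^2=s^2/p$, and they are exhausted first. For $K=2$ the reward is also quadratic, with coefficient about $s\epsilon$. Comparing it with $s^4$ gives the exponent $3/4$.

**Corollary 4.7.** *Under the assumptions of Theorem 4.6, if all weights are equal, the final relative squared error is $1-1/d$ with probability tending to one. This applies to the addition table $\mathcal T_{cij}=\mathbf 1\{c=i+j\}$ of $\mathbb Z_2^k$, with $d=2^k$ and the output mode padded with zeros to length $p$.*

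### 4.3 Relation to Balancedness

Gaussian initialization is balanced only up to $O(s^2)$. Theorem 4.3 and Corollary 4.4 of Hariz et al. (2024) assume exact balance at initialization:

$$\|\omega_r^n\|=\|\mathcal G_{n,r}\|=\|A_l^{n,r}\|,\qquad (A_l^{n,r})^\top A_l^{n,r}=A_{l+1}^{n,r}(A_{l+1}^{n,r})^\top,\tag{3}$$

with $l\le L-1$ in the first condition and $l\le L-2$ in the second. Exact balance does not exclude collapse, even without a long mode.

**Proposition 4.8.** *Let $p=d$, and give all modes, including mode $0$, depth $L\ge2$. Assume $a_1>0$. If $K=2$, assume also that $a_1>a_i$ for all $i\ge2$. Every neighborhood of the origin contains a nonempty open set from which the flow converges to a local minimum with $\mathcal W=a_1q_1^0\otimes\cdots\otimes q_1^K$. This set contains points that satisfy (3) and have no zero factor column.*

## 5 DISCUSSION

Our results are consistent with those of Hariz et al. (2024), and they limit how far those results can be strengthened. Structured sparsity and low multilinear rank both occur here. They cannot be supplemented by a general guarantee that the flow fits the data, or even removes a fixed fraction of the error independent of $d$. Such a guarantee fails with full observation, no noise and full width, at every depth $L\ge2$ of the short modes.

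Imbalance is known to contract redundant directions in matrix sensing, where it accelerates convergence (Xiong et al., 2024). Here it contracts directions that the target needs. This separates the Tucker model from the CP behavior found by Yarotsky et al. (2026), where learning one component leaves the leading dynamics of the remaining candidates unchanged.

Several cases remain open. Theorem 4.6 needs exact orthogonality and a long mode of depth one. At order three it does not cover $\epsilon=O(p^{-3/4})$, and we do not prove that this exponent is sharp. Proposition 4.8 allows equal dimensions and depths, but gives no lower bound on the probability of its open set.

## 6 CONCLUSION

On orthogonally decomposable tensors with a long mode of depth one, and in the initialization ranges above, deep Tucker factorization learns one component and then stops, with probability tending to one. A recovery theory for this model must restrict the target, the shape, the depths or the initialization in a way that excludes this regime.

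## A Proofs

The flow exists for all $t\ge0$, because $\|\theta(t)-\theta(0)\|^2\le t\,\Phi(\theta(0))$.

### A.1 Proof of Lemma 4.1

If $\Phi$ depends on parameter matrices $X_1,X_2$ only through $X_1X_2$, then $X_1^\top\dot X_1=\dot X_2X_2^\top$. Adding the transpose gives the first and third laws. The second follows by differentiating the invariance of $\Phi$ under $(\omega_r^n,\mathcal G_{n,r})\mapsto(c\,\omega_r^n,c^{-1}\mathcal G_{n,r})$ at $c=1$. ∎

### A.2 Proof of Lemma 4.2

*Escape.* The polynomial $F$ is affine in each coordinate. Hence $\Delta F=0$, and its gradient flow preserves Lebesgue measure. By homogeneity, $\frac d{dt}\|z\|^2=2(KL+1)F$.

The points of a centered ball whose forward orbits keep $F\le0$ therefore form a bounded, forward invariant set. By Poincaré recurrence, almost all of them are recurrent. A recurrent point of a gradient flow is critical, and the critical points of $F$ form a null set. So almost every orbit reaches $F>0$.

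Change time by $d\tilde t=\|z\|^{KL-1}dt$. Then $\hat z=z/\|z\|$ follows gradient ascent of $F$ on the unit sphere, and

$$\frac{d\log\|z\|}{d\tilde t}=(KL+1)F(\hat z).$$

Once $F>0$, the norm increases. If $\tilde t$ stayed bounded, so would $\|z\|$, and the solution would exist for all $t$, forcing $\tilde t\to\infty$. Thus $\tilde t\to\infty$ and $\|z\|\to\infty$.

By Theorem 2.1, $\hat z$ converges to a point $z_\infty$ with $\nabla F=\lambda z_\infty$ and $\lambda=(KL+1)F(z_\infty)>0$. Apply Theorem 2.2 to the time-one map on the sphere. For almost every initial point, the form $\nabla^2F-\lambda I$ is negative semidefinite on $z_\infty^\perp$. In particular, it is not positive definite on any two-dimensional subspace.

*Shape of the limit.* Suppose there are disjoint groups of coordinates such that $F=\sum_jF_j$, where $F_j$ is homogeneous of degree $\ell\ge3$ in group $j$ and independent of the other groups. Let $y_j$ be the projection of $z_\infty$ onto group $j$. Euler's identity gives $\ell F_j=\lambda\|y_j\|^2$. On the span of the $y_j$, the form $\nabla^2F-\lambda I$ therefore equals $(\ell-2)\lambda\|\cdot\|^2$. Hence at most one $y_j$ is nonzero.

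First let group $i$ consist of row $i$ of $H$ and of every $A_1^{n,r}$, so that $\ell=K+1$. Next, for a fixed $n$, let group $r$ consist of the parameters of column $r$ of $V^{(n)}$ and the entries $H_{iS}$ with $S_n=r$, so that $\ell=L+1$.

After relabeling, $m=0$ and $H_{1*}$ is the only nonzero entry of $H$. Since $F>0$, we have $a_1>0$, and sign changes make every $V_{11}^{(n)}$ and $H_{1*}$ positive. Euler's identity also gives $H_{1*}^2=F/\lambda=\rho^2$. ∎

### A.3 Proof of Lemma 4.4

At time zero, the central limit theorem shows that $(\Gamma-s^2I)/(s\epsilon)$ converges in law to a nondegenerate symmetric Gaussian matrix, independent of $\phi/\epsilon$. Also $\|U\|_2/s\to2$ and $w^\top w/s^4\to I$ in probability. The last limit holds because, given $G$, the rows of $w$ are independent $\mathcal N(0,\epsilon^2G^\top G)$.

By Skorokhod's theorem, we may couple the initializations so that these quantities and $\phi/\epsilon$ converge almost surely. Fix such a realization. Constants in this proof may depend on it.

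Let the subscript $[d]$ select the first $d$ rows, and define

$$z_p=\Big(\frac{w_{[d]}}{\sqrt2\,s\epsilon},\ \frac\phi\epsilon\Big),\qquad \tilde t=\sqrt2\,s\,\epsilon^{KL-1}t .$$

Then $z_p(0)$ converges to a point $z(0)$ whose law has a density. Almost surely, Lemma 4.2 applies to its orbit $z(\tilde t)$.

Consider a bounded $\tilde t$-interval on which $z_p$ is bounded and $\|U\|_2,\|G\|_2\le4s$. There $Y=TV+O(s^2\epsilon^{2KL})$, where $TV=O(\epsilon^{KL})$ is supported on the first $d$ rows. By (2), $U$ and $G$ move by $O(\epsilon)=o(s)$, so their bounds persist. Moreover,

$$\dot w_{[d]}=Y_{[d]}G^\top G+U_{[d]}U^\top Y=2s^2(TV)_{[d]}+o(s^2\epsilon^{KL}),$$

$$\dot\phi=\nabla_\phi\langle TV,w\rangle+O(s^4\epsilon^{2KL-1}).$$

Thus $dz_p/d\tilde t=\nabla F(z_p)+o(1)$. By Grönwall's inequality, $z_p\to z$ uniformly on every compact interval of existence of $z$.

The derivatives of $G^\top G$ and $U_{[d]}U_{[d]}^\top$ are $Y^\top w+w^\top Y$ and $Y_{[d]}w_{[d]}^\top+w_{[d]}Y_{[d]}^\top$. On such an interval, these two diagonal blocks of $\Gamma$ change by $O(\epsilon^2)=o(s\epsilon)$. The remaining block is $w_{[d]}$.

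Choose $\tilde t$ so that $\|z(\tilde t)\|$ is large and its direction is close to the limit in Lemma 4.2. The imbalances divided by $\epsilon^2$, and the diagonal blocks of $(\Gamma-s^2I)/(s\epsilon)$, have limits independent of this choice. Conditions 2 and 3 of Definition 4.3 follow for large $p$, with $w_{1*}/(s\rho)$ close to $\sqrt2$.

Condition 4 holds because $U$ moved by $o(s)$, $w$ moved by $o(s^2)$, and $w_{[d]}=o(s^2)$. Condition 1 holds because $\rho=O(\epsilon)$, $\epsilon/s=p^{-1/2}$ and $\epsilon/s^3=(\epsilon p^{3/4})^{-2}$.

For the last assertion, consider the point with $H=e_ie_*^\top$, $A_1^{n,1}=e_ie_1^\top$, $A_l^{n,1}=e_1e_1^\top$ for $1<l<L$, $\omega_1^n=e_1$, and all other coordinates zero. With positive probability, $z(0)$ is close to this point and the limiting diagonal blocks are close to zero. For large $p$, the initialization itself is then aligned with component $i$. ∎

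### A.4 Proof of Proposition 4.5

Start the clock at the aligned point. Put $\rho_0=\rho(0)$ and

$$\beta=\eta\rho_0,\qquad b=\beta+s^3,\qquad M=[U_2,\dots,U_d,G'] .$$

Then $\beta\le\eta^2s$, and $\beta\le\eta s^3$ if $K=2$. Throughout, $P$ denotes a set of rows that does not contain row $1$. We first follow the growth of the leading component.

**Lemma A.1.** *There is a constant $\rho_1>0$ such that, for all small $\eta$, the flow reaches $\rho=\rho_1$ at some time $t_1$. At that time $w_{1*}$ and all $V^{(n)}_{11}$ are positive, and*

$$\|m\|\le2\beta,\qquad \|\bar U\|_2\le4s,\qquad \|G'\|\lesssim s,\qquad \|M^\top g\|\lesssim b,$$

$$\sigma_{\min}(\bar w')\ge s^2/3,\qquad \|w_i'\|\lesssim s\beta+b^2\ \ (2\le i\le d),\qquad \tfrac12\|T\|^2-\Phi\gtrsim1 .$$

*Proof.* Write

$$\zeta=\sqrt{s^2+\rho^2},\qquad \Pi=\rho^{KL},\qquad \chi=\Pi\beta^2/\rho^2,\qquad b_\rho=\beta+s^3\rho^2 .$$

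For a large constant $\Lambda$, consider the maximal interval on which $\rho_0/2\le\rho\le\rho_1$ and

$$\begin{gathered}\|m\|\le2\beta,\qquad\|\bar U\|_2\le4s,\qquad\|M-M(0)\|\le b_\rho,\\ \|M^\top[x,g]\|\le\Lambda\zeta b_\rho,\qquad \Lambda^{-1}\le\frac{w_{1*}}{\rho\zeta}\le\Lambda .\end{gathered}\tag{4}$$

We improve each inequality in (4). Until that is done, implicit constants do not depend on $\Lambda$. The symbol $o(1)$ denotes a quantity made small by taking $\rho_1$ and $\eta$ small after $\Lambda$ is fixed. In particular, $b_\rho=o(\min\{s,\rho\})$.

*Sizes.* By Lemma 4.1, each $A_l^{n,1}$, including $\omega_1^n$, has squared norm $\rho^2+O(\beta^2)$. Expand $\|V^{(n)}e_1\|^2$ and successively replace $A_l^\top A_l$ by $A_{l+1}A_{l+1}^\top$. This gives

$$\|V^{(n)}e_1\|^2=\|\omega_1^n\|^{2L}+O(\beta^2\rho^{2L-2}).\tag{5}$$

The entries of this column below the first are $O(\beta\rho^{L-1})$, so $V_{11}^{(n)}=(1+o(1))\rho^L$. The other columns are $O(\beta^L)$.

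Conservation of $\|G\|^2-\sum_r\|\omega_r^1\|^2$ gives $\|g\|=(1+o(1))\zeta$. Conservation of $U^\top U-GG^\top$ gives $\|U\|_2\lesssim\zeta$, so $\|w\|\lesssim\zeta^2$. By (4), all entries of $w_{[d]}$ other than $w_{1*}$ are $O(\Lambda\zeta b_\rho)$.

Let $\nu=\|Ve_*\|^2\asymp\Pi^2$. Since $K,L\ge2$,

$$TV=(a_1+o(1))\Pi\,e_1e_*^\top+O(\chi),\qquad V^\top V=\nu e_*e_*^\top+O(\Pi\chi).$$

As $Y=TV-wV^\top V$, we obtain

$$\gamma:=Y_{1*}=(a_1+o(1))\Pi,\qquad \bar Ye_*=-\nu\bar Ug+O(\chi),\qquad Y'=O(\chi).$$

With $y_\pm=x\pm g$, equations (2) become

$$\dot y_\pm=\pm\gamma y_\pm+O(s\chi+s^2\zeta\Pi^2),\qquad \dot U_P=-\nu U_Pgg^\top+O(\zeta\chi),\qquad \dot G'=O(\zeta\chi).\tag{6}$$

*Growth.* By Lemma 4.1 and (6),

$$\rho\dot\rho=\sum_{S:S_1=1}\langle we_S,Ye_S\rangle=(a_1+o(1))\Pi w_{1*}+O(\Lambda\zeta b_\rho\chi+\zeta^4\Pi^2)=(1+o(1))\gamma w_{1*},$$

$$\dot w_{1*}=\gamma(\|x\|^2+\|g\|^2)+o(\gamma\zeta^2)\asymp\gamma\zeta^2 .$$

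So $\rho$ increases and $d(w_{1*}^2)/d(\rho^2)\asymp\zeta^2$. Integrating from $w_{1*}(0)\asymp s\rho_0$ gives $w_{1*}\asymp\rho\zeta$. For large $\Lambda$, this improves the last condition in (4). It also gives $\dot\rho\asymp\Pi\zeta$. Since $KL\ge4$,

$$\int_0^t\zeta\chi\lesssim\frac{\beta^2}{\rho_0}=\eta\beta,\qquad \int_0^t\zeta\Pi^2\lesssim\rho^5 .\tag{7}$$

*Minor parameters.* A derivative of $\langle TV,w\rangle$ in a minor coordinate does not involve $w_{1*}$. For a parameter of a column $r\ge2$, it is $O(\Lambda\zeta b_\rho\,\beta^{L-1}\rho^{(K-1)L})$. For a row $i\ge2$ of $A_1^{n,1}$, it is $O(\Lambda\zeta b_\rho\,\beta^{K-1}\rho^{K(L-1)})$.

A minor derivative of $V^{(n)\top}V^{(n)}$ is $O(\beta\rho^{2L-2})$. This bounds the derivative of $\|W\|^2=\langle w^\top w,V^\top V\rangle$. Together,

$$\|\dot m\|\lesssim(\Lambda\zeta b_\rho+\zeta^4\Pi)\frac{\Pi\beta}{\rho^2},\qquad \int_0^t\|\dot m\|\lesssim\Lambda(\eta+\rho_1)\beta=o(\beta).$$

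By (6) and (7), $\bar U$ moves by $o(s)$ and $M$ moves by $O(\eta\beta+\Lambda\rho^5b_\rho)=o(b_\rho)$. This improves the first three conditions in (4).

*Inner products.* Let $\vartheta=\int_0^t\gamma$. By (6) and (7),

$$y_+=e^{\vartheta}\big(y_+(0)+O(\beta+s^2\rho^2)\big),\qquad y_-=e^{-\vartheta}y_-(0)+O(\beta+s^2\rho^2).$$

The error terms are $o(s)$, while $\|y_+(0)\|\ge s$ and $\|y_+\|\lesssim\zeta$. Hence $e^\vartheta\lesssim\zeta/s$. Alignment gives $\|M(0)^\top y_\pm(0)\|\lesssim\beta s$ and $\|M(0)\|\lesssim s$, so $\|M(0)^\top y_\pm\|\lesssim\zeta b_\rho$. The same bound holds with $M$ in place of $M(0)$. For large $\Lambda$, this improves the remaining condition.

Now fix $\Lambda$ and $\rho_1$. Since $\dot\rho\gtrsim\rho^{KL+1}$, the flow reaches $\rho_1$ in finite time. From (6),

$$\dot w_P'=-\nu(U_Pg)(g^\top G')+O(s\zeta\chi).$$

So $\bar w'$ moves by $O(sb)=o(s^2)$, and $w_i'$ moves by $O(b^2+s\beta)$ for $2\le i\le d$. Finally, $\langle T,W\rangle\asymp\Pi\rho\zeta$ dominates $\|W\|^2\lesssim\zeta^4\Pi^2$. This gives the bound on $\Phi$. ∎

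We now control all times $t\ge t_1$. Define

$$u=V^\top e_*,\qquad h=Gu,\qquad \hat h=h/\|h\|,\qquad R=a_1e_1-Uh,\qquad Z=Y-Ru^\top,$$

$$\psi=\|W'\|,\qquad \Sigma=\sum_{i\ge2}a_i\mathcal W_{i\cdots i}.$$

The vector $R$ is column $*$ of $T-W$, and $Z$ is the contribution of the other columns to $Y$. Also

$$E:=\Phi-\tfrac12\sum_{i\ge2}a_i^2=\tfrac12\|R\|^2+\tfrac12\psi^2-\Sigma .\tag{8}$$

Let $\tau$ be the largest $|V_{ir}^{(n)}|$ with $i\ge2$, and let $\tau_1$ be the largest with $i\ge2$ and $r=1$. Let $\mu$ be the total squared norm of rows $2,\dots,d$ of all the $A_1^{n,r}$.

Fix a small constant $\kappa$, and then take $\eta$ small in terms of $\kappa$. Consider a compact interval starting at $t_1$ on which

$$\begin{gathered}\mu\le5\beta^2,\qquad\|\bar U\|_2\le5s,\qquad\|G'-G'(t_1)\|\le s,\\ \|G'^\top\hat h\|\le\kappa s,\qquad\sigma_{\min}(\bar w')\ge s^2/4,\\ \text{and, if }K=2:\quad|\langle U_i,\hat h\rangle|\le\kappa s^2,\quad\|w_i'\|\le\kappa s^4\quad(2\le i\le d).\end{gathered}\tag{9}$$

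At $t_1$ we have $\hat h=g/\|g\|+O(s\beta^2)$, so $\|M^\top\hat h\|\lesssim b$. By Lemma A.1, all of (9) holds strictly at $t_1$. We show that it stays strict. Integrals and suprema below are over the chosen interval. Constants depend neither on the interval nor on $\kappa$.

**Step 1: sizes.** Slices with $r\ge2$ lie in $G'$. By Lemma 4.1, for $r\ge2$ and $1\le l\le L$,

$$\|A_l^{n,r}\|^2\lesssim\beta^2+s\|G'-G'(t_1)\|\lesssim s^2.\tag{10}$$

The same lemma shows that $\|g\|^2$ and all $\|A_l^{n,1}\|^2$ equal $\rho^2+O(s^2)$, and that $\|xx^\top-gg^\top\|_2\lesssim s^2$.

The loss decreases, so Lemma A.1 gives $\|W\|\asymp1$. Since $\|W\|\lesssim(\rho+s)^{KL+2}$, we get $\rho\gtrsim1$. Then (5) gives $W_{1*}\asymp\rho^{KL+2}$, with signs preserved by continuity, so $\rho\lesssim1$. Consequently,

$$V_{11}^{(n)}\asymp w_{1*}\asymp W_{1*}\asymp\|g\|\asymp\|h\|\asymp1,$$

$$\|u'\|\lesssim s^2,\qquad x=g+O(s^2),\qquad h=u_*g+O(s^3).$$

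The bound on $\mu$ gives $\tau_1\lesssim\beta$, and $|V_{ir}^{(n)}|\lesssim\beta s$ for $i,r\ge2$. In particular $\psi\lesssim\tau\lesssim\beta$.

**Step 2: the penalty dominates the reward.** For $y\in\mathbb R^D$, the first row and the remaining rows of $wy$ give, respectively,

$$|y_*|\lesssim\|wy\|+\kappa s\|y'\|,\qquad s^2\|y'\|\lesssim\|wy\|+s|y_*| .$$

For small $\kappa$, these imply $s|y_*|+s^2\|y\|\lesssim\|wy\|$. Take $y$ to be the row of $V$ indexed by $(1,\dots,i,\dots,1)$, with $i\ge2$ in position $n$. Then $wy$ is a column of $W'$, so

$$\tau_1\lesssim\psi/s,\qquad\tau\lesssim\psi/s^2.\tag{11}$$

We have

$$|\Sigma|\lesssim\max_{2\le i\le d}\big(|w_{i*}|\tau_1^K+\|w_i'\|\tau^K\big).$$

If $K=2$, then (9) and (11) give $|\Sigma|\lesssim\kappa\psi^2$.

If $K\ge3$, then $\tau_1^K\lesssim\beta\psi^2/s^2$. Either $\tau=\tau_1$ or $\tau\lesssim\beta s$, so $\tau^K\lesssim\beta\psi^2/s^3$. Since $|w_{i*}|\lesssim s$ and $\|w_i'\|\lesssim s^2$, we get $|\Sigma|\lesssim(\beta/s)\psi^2$.

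In both cases,

$$2K|\Sigma|\le\psi^2,\qquad E\ge\tfrac12\|R\|^2+\tfrac14\psi^2.\tag{12}$$

Put $\xi=\psi^2/\beta$. The same estimates, with $\beta\le s^3$ when $K=2$, give

$$\tau_1\psi+\tau_1^K+s\tau\psi+s\tau^K\lesssim\xi .$$

By the definition of $Z$, $\|Ze_*\|\lesssim\tau_1\psi+\tau_1^K$ and $\|Z\|\lesssim\tau\psi+\tau^K$. Therefore

$$s\|Z\|+\|ZG^\top\|+\|Zu\|\lesssim\xi.\tag{13}$$

Let $\mathcal W_{i_n\ge2}$ be the part of $\mathcal W$ whose index in mode $n$ is at least $2$. Euler's identity for the rows counted by $\mu$ gives

$$\dot\mu=2K\Sigma-2\sum_{n=1}^K\|\mathcal W_{i_n\ge2}\|^2\le-\psi^2 .$$

Hence

$$\mu\le4\beta^2,\qquad\int\xi\le4\beta,\qquad\int\|Z\|\lesssim1.\tag{14}$$

**Step 3: the length is bounded independently of $p$.** From $\dot U=Rh^\top+ZG^\top$ we get

$$\|R\|+\|Y\|\lesssim\|\dot\theta\|+\|Z\|.$$

Regard the loss as a function of $(w,\phi)$. Its gradient is $-(Y,\dot\phi)$. Rotating rows $d+1,\dots,p$ of $w$ preserves both the value and the gradient norm, and a suitable rotation leaves at most $D$ of those rows nonzero. So Theorem 2.1 can be applied to a single polynomial, the one with $p=d+D$, on a fixed compact set. For $E\le E_0$ it gives

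$$E^\alpha\lesssim\|\dot\theta\|+\|Z\| .$$

This also holds for $E>E_0$. In that case $\psi\lesssim\beta$ and (8) force $\|R\|\gtrsim1$, while $E\lesssim1$.

At times when $\|\dot\theta\|>\|Z\|$, it follows that

$$-\frac d{dt}E^{1-\alpha}=(1-\alpha)\frac{\|\dot\theta\|^2}{E^\alpha}\gtrsim\|\dot\theta\|.$$

If $E$ reaches zero, (12) makes the flow stationary on the rest of the interval. At all remaining times we use (14). This yields

$$\int\|\dot\theta\|+\int\|R\|\lesssim1.\tag{15}$$

**Step 4: the small slices barely move.** Let $Z_1$ be the first row of $Z$. Then

$$\dot G'=U^\top R\,u'^\top+\bar U^\top\bar Z'+xZ_1'.$$

The middle term is $O(\xi)$ by (13). To bound $Z_1$, fix $n\ge1$ and $j\ge2$. Differentiate $\Phi$ in the direction that adds row $1$ to row $j$ in every $A_1^{n,r}$. This gives

$$\big|\langle(\mathcal T-\mathcal W)_{i_n=j},\ \mathcal W_{i_n=1}\rangle\big|\lesssim\|\dot\theta\| .$$

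The contribution of $\mathcal T$ is $O(s\tau^{K-1})$. That of $\mathcal W$ is $W_{1S}W_{1*}$, where $S=(1,\dots,j,\dots,1)$, up to an error of at most $\psi(\|\bar R\|+\psi)\lesssim s\psi$. Hence

$$|W_{1S}|\lesssim\|\dot\theta\|+s\psi+s\tau^{K-1}.$$

Now $Z_1=-\sum_{S\ne*}W_{1S}\,e_S^\top V$. Indices $S$ with at least two entries different from $1$ contribute $O(\tau^2\psi)$. Using $\tau\lesssim\beta\le s$, we obtain

$$\|Z_1\|\lesssim\tau\|\dot\theta\|+s\tau\psi+s\tau^K\lesssim\beta\|\dot\theta\|+\xi .$$

Let $J=\int\|\dot G'\|$. By (10), $\sup\|u'\|\lesssim\beta^2+sJ$. Then (14) and (15) give $J\lesssim\beta+sJ$, so

$$J\lesssim\beta.\tag{16}$$

**Step 5: the penalty persists.** We have

$$\dot h=\|u\|^2(R_1x+\bar U^\top\bar R)+U^\top Zu+\dot u_*g+G'\dot u'.$$

The components of $x$ and $g$ orthogonal to $h$ are $O(s^2)$, and $\|\dot u'\|\lesssim s\|\dot\theta\|$ by (10). So the total rotation $\Theta=\int\|\frac d{dt}\hat h\|$ satisfies

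$$\Theta\lesssim s^2+\beta+s\int\|\bar R\|.\tag{17}$$

For a set of rows $P$ not containing row $1$, we have $R_P=-\|h\|U_P\hat h$, and

$$\tfrac d{dt}(U_P\hat h)=-\|h\|^2U_P\hat h+O\big(\xi+s\|\tfrac d{dt}\hat h\|\big).$$

Since $\|h\|\asymp1$, integration gives

$$\sup\|U_P\hat h\|+\int\|R_P\|\lesssim\|(U_P\hat h)(t_1)\|+\beta+s\Theta.\tag{18}$$

Take $P=\{2,\dots,p\}$ and combine (17) with (18). This gives $\Theta\lesssim s^2+\beta$ and $\int\|\bar R\|\lesssim s$. Then (18) with $P=\{i\}$, $2\le i\le d$, and (16) give

$$\sup|\langle U_i,\hat h\rangle|+\int|R_i|\lesssim b,\qquad\sup\|G'^\top\hat h\|\lesssim b+J+s\Theta\lesssim b .$$

Next, $\dot{\bar U}=-\bar Uhh^\top+O(\xi)$. The first term cannot increase the spectral norm, so $\|\bar U\|_2\le4s+O(\beta)$. Finally,

$$\dot w_P'=R_Ph^\top G'+Z_PG^\top G'+U_P\dot G',\qquad\text{so}\qquad\int\|\dot w_P'\|\lesssim b\int\|R_P\|+s\beta .$$

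Thus $\bar w'$ moves by $O(sb)$, and $\|w_i'\|\lesssim b^2+s\beta$ for $2\le i\le d$.

We have $b\lesssim\eta^2s$. If $K=2$, also $b\lesssim s^3$ and $b^2+s\beta\lesssim\eta s^4$. Together with (14) and (16), these bounds make every inequality in (9) strict for small $\eta$. Hence (9) holds for all $t\ge t_1$.

**Step 6: the limit.** By (15), $\theta(t)$ converges. Both $\|R\|$ and $\psi^2$ are integrable, so they vanish at the limit. There $\mathcal W=a_1e_1\otimes\cdots\otimes e_1$ and $E=0$.

The proof of (12) used only upper and lower bounds on blocks of $w$ and of the $V^{(n)}$. These bounds remain true, with constants relaxed by a factor of two, in a neighborhood of the limit. So $E\ge0$ in that neighborhood, and the limit is a local minimum. The bounds on $g$ and $G'$ follow from Step 1 and (9). ∎

### A.5 Proofs of Theorem 4.6 and Corollary 4.7

Take $\eta$ from Proposition 4.5, small enough for every relabeling with $a_1>0$, and set $s_0=\eta$. The theorem follows from Lemma 4.4 and Proposition 4.5. In each deep mode, the first slice contains $g$ and the other slices lie in $G'$.

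With equal weights, one component carries a fraction $1/d$ of $\|\mathcal T\|^2$. The addition table equals $\sqrt d\sum_f f^{\otimes3}$, where $f$ runs over the $d$ normalized characters of $\mathbb Z_2^k$. It therefore has the form (1) with equal weights. ∎

### A.6 Proof of Proposition 4.8

Write $U=V^{(0)}$ and take a small $\epsilon>0$. Set $G_{1*}=\epsilon$. For each $r\ge2$, set $G_{rS}=\epsilon$ whenever $S$ has one entry equal to $r$ and all other entries equal to $1$. Set the rest of the core to zero.

Let $\lambda_{n,r}=\|\mathcal G_{n,r}\|>0$, and choose

$$A_l^{n,r}=\lambda_{n,r}e_re_r^\top\ \ (l<L),\qquad\omega_r^0=\lambda_{0,r}e_r,\qquad\omega_r^n=\lambda_{n,r}e_1\ \ (n\ge1).$$

This point has norm $O(\epsilon)$ and satisfies (3). The matrix $U$ is diagonal and invertible. For $n\ge1$, only the first column of $V^{(n)}$ is nonzero.

*The trajectory.* At such a point, $\mathcal W$ is a multiple of $e_1\otimes\cdots\otimes e_1$ and the residual is diagonal. Consider a derivative in a core entry other than $G_{1*}$, or in a factor column with $r\ge2$. Each of its terms contains a zero column or an off-diagonal residual entry, so it vanishes. The derivatives in the first columns are multiples of $e_1$.

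So only $G_{1*}$ and the nonzero parameters of the first columns move. Call these positive numbers $c_j$, and let $Q$ be their product. They obey $\dot c_j=(a_1-Q)Q/c_j$. For small $\epsilon$ they increase and converge, and $Q\to a_1$. Let $\theta^*$ be the limit.

*Local minimality.* Constants may now depend on $\epsilon$. For each $n\ge1$, the columns of $w$ indexed by $(1,\dots,r,\dots,1)$, with $r=1,\dots,d$ in position $n$, form an invertible diagonal matrix at $\theta^*$. Hence $\tau\lesssim\psi$ near $\theta^*$.

If $K\ge3$, this gives $\Sigma=O(\psi^3)$.

If $K=2$, then at $\theta^*$ row $i\ge2$ of $w$ is a multiple of $e_i\odot e_1+e_1\odot e_i$, and row $1$ is a multiple of $e_*$. Expanding as $\theta\to\theta^*$ gives

$$a_1\mathcal W_{iii}=\mathcal W_{ii1}\mathcal W_{11i}+\mathcal W_{i1i}\mathcal W_{1i1}+o(\psi^2).$$

Hence $|\Sigma|\le\big(\max_{i\ge2}a_i/a_1+o(1)\big)\psi^2/2$.

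In both cases, (8) gives $E\gtrsim\|R\|^2+\psi^2$ near $\theta^*$. By Theorem 2.1, every trajectory that starts close enough to $\theta^*$ converges to a nearby point with $E=0$. That point is a local minimum with $\mathcal W=a_1e_1\otimes\cdots\otimes e_1$.

Continuous dependence on initial conditions gives the same conclusion on an open neighborhood of our initialization. Rotating each $\omega_r^n$ with $n\ge1$ and $r\ge2$ slightly toward $e_r$ stays in that neighborhood, preserves (3), and makes every factor column nonzero. ∎
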